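# Sums of squares on twisted cylinders: a transcendental obstruction to the moment property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real algebraic set has the *moment property* if every polynomial that is non-negative on it is a limit of sums of squares modulo its equations. We study this property on *twisted cylinders*: flat orthogonal bundles with compact algebraic fibre over a smooth real affine curve whose points at infinity are real. If the curve has genus $g$, a free group of rank $g$ acts on the fibre. We prove that the moment property forces this action to be free, and that the converse holds for $g\le1$ but not for $g\ge2$. As a consequence, we decide the moment property for every positive definite quadratic equation over such a curve, provided that $g\le 1$ or that there are at most three fibre variables. The answer is given by torsion of line bundles in genus one and by ampleness in higher genus. We also obtain an explicit smooth surface in $\mathbb R^4$ that fails the moment property, although all its proper algebraic subsets have it and its polynomials of a fixed order of growth form an infinite-dimensional space.

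## 1 Introduction

A certificate of non-negativity is most useful in optimization when one can search for it. Peña, Vera and Zuluaga [10] proved that, up to closure, a polynomial non-negative on $S\cap h^{-1}(0)$ is a polynomial non-negative on $S$ plus a multiple of $h$. Their set $S$ is closed and lies in a pointed cone, and $h\ge0$ on $S$. Their main hypothesis concerns the zeros at infinity:
$$(S\cap h^{-1}(0))^\infty=S^\infty\cap\tilde h^{-1}(0).\tag{1}$$
Here $S^\infty$ is the horizon cone and $\tilde h$ is the leading form of $h$. One of their aims was to obtain semidefinite relaxations, for which non-negative polynomials must be replaced by sums of squares. We ask what takes the place of (1) after this replacement. This is the moment problem on an unbounded equality-constrained domain.

The moment property holds on compact sets [16] and on cylinders with compact cross-section [5]. Schmüdgen's fibre theorem [17, 9] reduces it to the level sets of bounded polynomials. Curves are understood through work of Scheiderer, Powers and Plaumann [14, 13, 11]. In dimension at least two, Scheiderer [15] showed that the property fails when sums of squares obey degree bounds. This happens whenever the polynomials of each order of growth form a finite-dimensional space; see also [12]. Mondal and Netzer [7] found sets that escape both theorems: all bounded polynomials are constant, but the growth spaces are infinite-dimensional. They pointed out that such sets need new methods.

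We give a method for a class of varieties, of arbitrary dimension, that reaches into this gap. A twisted cylinder is swept out by holomorphic curves, its leaves, which are usually not algebraic. We show that a single leaf that closes up along a suitable loop destroys the moment property. The three surfaces
$$\{(u,v)\in\mathbb R^2\times\mathbb R^2:\ u_1v_2-u_2v_1=1,\ |v|^2=Q\}$$
in the following table illustrate the outcome. All three satisfy (1) and have the same horizon cone.

| $Q$ | Non-constant bounded polynomials | Moment property |
|---|---|---|
| $\lvert u\rvert^4$ | yes | no |
| $\lvert u\rvert^4+5$ | no | yes |
| $\lvert u\rvert^8+3$ | no | no |

On the third surface, the failure is detected by no algebraic curve, by no bounded polynomial, and not by the growth criterion. I know of no earlier smooth surface with this behavior.

Several ideas come from earlier work. Non-negative functions with only real zeros were used on algebraic curves by Scheiderer [14], and closed cones containing the squares were used by Powers and Scheiderer [13]. The new step is to carry these arguments to a non-algebraic leaf and to return to polynomials by Poincaré series. The positive direction combines Szegő's factorization with the averaging over long orbit segments familiar from Rokhlin's lemma.

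Section 2 states the main result, Theorem 3, and Section 3 examines its freeness condition. Section 4 states the classification for quadratic equations, Theorem 7. Section 5 treats the surfaces above. Section 6 contains the main proofs. Section 7 shows that freeness is not sufficient in genus at least two, and says what remains open.

## 2 A criterion for the moment property

Let $V=\{x\in\mathbb R^n:h_1(x)=\dots=h_m(x)=0\}$, and let $\mathbb R[V]$ be its ring of polynomial functions. We say that $V$ has the *moment property* (MP) if every linear functional on $\mathbb R[V]$ that is non-negative on squares is non-negative on all $F$ with $F\ge0$ on $V$. By Haviland's theorem, this says that every such functional comes from a measure on $V$. By duality, it is equivalent to
$$\mathcal P(V)=\operatorname{closure}\Big(\Sigma+\sum_i h_i\,\mathbb R[x]\Big).$$
Here $\mathcal P(V)$ is the cone of polynomials non-negative on $V$, $\Sigma$ is the cone of sums of squares, and the closure is taken in the finest locally convex topology.

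The choice of equations is irrelevant. Indeed, by the Cauchy–Schwarz inequality, a functional that is non-negative on squares and vanishes on an ideal also vanishes on its real radical. Also, (MP) passes to algebraic subsets, because a measure that annihilates $f^2$ is supported on $f^{-1}(0)$. We use the following known result.

**Theorem 1** (Schmüdgen [16, 17]). *Compact real algebraic sets have (MP). If $f_1,\dots,f_s\in\mathbb R[V]$ are bounded on $V$ and every joint level set of $f_1,\dots,f_s$ has (MP), then $V$ has (MP).*

**Example 2.** Let $C$ be a smooth real affine curve whose points at infinity are all real, and let $Y$ be a non-empty compact algebraic set. By Theorem 1 and [13], the cylinder $C_{\mathbb R}\times Y$ has (MP) exactly when $C$ has genus zero.

We now twist this cylinder. Let $X$ be a compact connected Riemann surface of genus $g$, with an anti-holomorphic involution $\sigma$ whose fixed set $X_{\mathbb R}$ is non-empty. Let $P\subset X_{\mathbb R}$ be finite and non-empty. Then $C=X\setminus P$ is a real affine curve.

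The quotient $X/\sigma$ is a compact surface with boundary, of Euler characteristic $1-g$. Hence
$$\Gamma=\pi_1(X/\sigma)$$
is free of rank $g$. Pulling back the universal cover of $X/\sigma$ gives a connected covering $\Omega\to X$ with group $\Gamma$. The involution $\sigma$ lifts to $\Omega$ and commutes with $\Gamma$. Its fixed set $\Omega_{\mathbb R}$ is the full preimage of $X_{\mathbb R}$. Write $\Omega^\circ$ and $\Omega^\circ_{\mathbb R}$ for the preimages of $C$ and $C_{\mathbb R}$. Put $f^*(z)=\overline{f(\sigma z)}$, and call $f$ *real* if $f=f^*$.

Let $\rho:\Gamma\to O(r)$ be a representation, and let $Y\subset\mathbb R^r$ be a non-empty compact invariant algebraic set. We write $\gamma y$ for $\rho(\gamma)y$. The *twisted cylinder* is
$$V(\rho,Y)=(\Omega^\circ_{\mathbb R}\times Y)/\Gamma .$$

This is a real algebraic set. By GAGA, $E_\rho=(\Omega\times\mathbb C^r)/\Gamma$ is a real algebraic vector bundle on $X$, and its total space over $C$ is affine. An invariant finite-dimensional space of equations for $Y$ defines another bundle, whose sections over $C$ cut out $V(\rho,Y)$. By GAGA and complete reducibility, the polynomials on $V(\rho,Y)$ are exactly the finite sums
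$$F(z,y)=\sum_i f_i(z)b_i(y)\quad\text{with}\quad F(\gamma z,\gamma y)=F(z,y)\quad(\gamma\in\Gamma),\tag{2}$$
where $b_i\in\mathbb R[Y]$ and each $f_i$ is real, meromorphic on $\Omega$ and holomorphic on $\Omega^\circ$. The *leaves* are the images of the sets $\Omega^\circ\times\{y\}$.

**Theorem 3.** *Let $V=V(\rho,Y)$ be a twisted cylinder over a curve of genus $g$.*

*(a) If $V$ has (MP), then $\Gamma$ acts freely on $Y$.*

*(b) If $g\le1$ and $\Gamma$ acts freely on $Y$, then $V$ has (MP).*

*Proof.* See Section 6. □

**Corollary 4.** *Assume that $\rho(\Gamma)$ is virtually solvable. Then $V(\rho,Y)$ has (MP) if and only if either $g=0$, or $g=1$ and a generator of $\Gamma$ has no periodic point in $Y$.*

*Proof.* For $g\ge2$ the group $\Gamma$ is not virtually solvable, so $\rho$ has a non-trivial kernel. Apply Theorem 3. □

## 3 About the freeness condition

On spheres the condition is often easy to test.

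**Proposition 5.** *Let $Y$ be the unit sphere of $\mathbb R^r$.*

*(i) For $g=1$, the action is free if and only if no eigenvalue of a generator is a root of unity.*

*(ii) For $g\ge2$, the action is not free if $r$ is odd or $r=2$.*

*Proof.* Part (i) is immediate. For odd $r$, the square of any element of $O(r)$ has eigenvalue $1$. For $r=2$, the group $O(2)$ is solvable, so $\rho$ is not injective. □

A failure of freeness can always be detected by a sign character on a finite cover. The proof uses Mal'cev's method of reducing a linear group modulo a maximal ideal.

**Lemma 6.** *Assume that $y_0\in Y$ has stabilizer $H\ne\{1\}$. Then there are a subgroup $\Gamma'\supseteq H$ of finite index in $\Gamma$, a homomorphism $\eta:\Gamma'\to\{\pm1\}$, and an element $h\in H$ with $\eta(h)=-1$.*

*Proof.* Fix free generators of $\Gamma$. Consider the graph on $\Gamma y_0$ with an edge from $y$ to $sy$ for each vertex $y$ and each generator $s$. Its fundamental group is $H$. So it contains an embedded cycle, possibly of length one or two.

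Let $\mathcal O\subset\mathbb R$ be the ring generated by the entries of $y_0$ and of the matrices $\rho(s)$. It is a finitely generated domain. Hence any given non-zero element lies outside some maximal ideal, and every maximal ideal has finite index. Choose a maximal ideal $\mathfrak m$ modulo which the vertices of the cycle remain distinct.

Let $\Gamma'$ be the stabilizer of $y_0$ modulo $\mathfrak m$. It is the fundamental group of the finite graph of the reduced orbit, and the cycle embeds in that graph. Define $\eta$ by the parity of the number of passages through one edge of the embedded cycle. Take for $h$ the path that goes from $y_0$ to the cycle, runs around it once, and returns the same way. □

## 4 One quadratic equation over a curve

Keep $C\subset X$ as in Section 2. Let $S$ be the set of real points of a real algebraic vector bundle of rank $r$ over $C$. Let $q$ be a regular quadratic form on this bundle that is positive definite over every point of $C_{\mathbb R}$. We consider
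$$V=S\cap h^{-1}(0),\qquad h=q-1 .\tag{3}$$
The basic case is $V=\{(x,y)\in C_{\mathbb R}\times\mathbb R^r: y^{\mathrm T}A(x)y=1\}$, where $A$ is a polynomial matrix that is positive definite on $C_{\mathbb R}$.

The bundle has a canonical extension $E$ to $X$. To construct it at $p\in P$, diagonalize $q$ in a real rational frame. The diagonal entries are positive on both sides of $p$, so they have even order at $p$. Rescale the frame so that they become units, and declare it a local basis. A real rational section $s$ is then regular at $p$ exactly when $q(s)$ is bounded near $p$. The form $q$ is positive definite over all of $X_{\mathbb R}$.

Let $r_0$ be the largest rank of a complex subbundle of $E$ of degree zero, with $r_0=0$ if there is none.

**Theorem 7.** *Let $V$ be as in (3).*

*(i) If $g=0$ or $r_0=0$, then $V$ has (MP).*

*(ii) If $g=1$, then $V$ has (MP) if and only if no complex line subbundle of $E$ has finite order in $\operatorname{Pic}(X)$.*

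*(iii) If $g\ge2$ and $r_0$ is odd or equal to $2$, then $V$ does not have (MP).*

*In particular, for $g\ge2$ and $r\le3$, the set $V$ has (MP) if and only if $E^*$ is ample.*

*Proof.* See Section 6. □

**Remark 8.** Nothing is lost by assuming that the points at infinity are real. If one of them is not, then $C_{\mathbb R}$ carries a non-constant bounded polynomial. Its level sets in $V$ are compact, so Theorem 1 gives (MP).

## 5 Examples

### 5.1 A family of surfaces

For $g\ge1$ and $\beta\ge0$, put
$$V_{g,\beta}=\{(u,v)\in\mathbb R^2\times\mathbb R^2:\ u_1v_2-u_2v_1=1,\ \ |v|^2=|u|^{4g}+\beta\}.$$
The first equation defines a set with horizon cone $\{u_1v_2=u_2v_1\}$. The horizon cone of $V_{g,\beta}$ is $\{u=0\}$, and the leading form of the second equation is $|u|^{4g}$ up to sign. So (1) holds at both steps, for all $g$ and $\beta$.

Let $C$ be the curve $s^2=t^{2g+1}+\beta t-1$. The right-hand side is square-free for $\beta\ge0$. Thus $C$ is smooth of genus $g$, with a single point $\infty$ at infinity, and $t>0$ on $C_{\mathbb R}$. The matrix
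$$M=\begin{pmatrix}t&s-i\\ s+i&t^{2g}+\beta\end{pmatrix}$$
has rank one at every complex point of $C$. Let $N$ and $N'$ be its bundles of column spaces and row spaces.

Put $\xi=(u_1+iu_2,\,v_1+iv_2)^{\mathrm T}$ and $\xi'=(u_1-iu_2,\,v_1-iv_2)$. The conditions $\xi\in N$ and $\xi'\in N'$ define a real bundle of rank two. On it $\xi\xi'=qM$ for a scalar $q$, and the off-diagonal entries give $q=u_1v_2-u_2v_1$. This form is non-degenerate everywhere. Over $C_{\mathbb R}$ it equals $|u|^2/t$ and is positive definite. The set $\{q=1\}$ is identified with $V_{g,\beta}$ by $t=|u|^2$ and $s=u^{\mathrm T}v$.

So $V_{g,\beta}$ is a smooth irreducible surface of the form (3), with $E=N\oplus N^{-1}$. The first column of $M$ is a section of $N$ whose only zero on $C$ is a simple zero at $p=(0,-i)$. Its pairing with the conjugate section is $t$, so it has a simple pole at $\infty$. Therefore
$$N\cong\mathcal O(p-\infty),\qquad \mathbb R[V_{g,\beta}]\otimes\mathbb C=\bigoplus_{j\in\mathbb Z}H^0(C,N^j).\tag{4}$$
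Averaging over rotations shows that a polynomial is bounded exactly when its components are sections of the bundles $N^j$ over all of $X$. Thus non-constant bounded polynomials exist exactly when $N$ has finite order.

**Lemma 9.** *The bundle $N$ has finite order if $\beta=0$. It has infinite order if $\beta$ is an odd prime not dividing $2g+1$.*

*Proof.* The substitution $t=-x$, $s=iy$ gives the curve $y^2=x^{2g+1}+\beta x+1$, with $p=(0,-1)$. For $\beta=0$, the function $y+1$ has divisor $(2g+1)(p-\infty)$.

In the second case the curve has good reduction modulo $\beta$, and the same divisor is principal on the reduction. Reduction at an odd prime of good reduction is injective on the rational torsion of the Jacobian [4, Appendix]. So if $p-\infty$ had finite order, then $(2g+1)(p-\infty)$ would be the divisor of some $y-c(x)$ with $\deg c\le g$. Taking norms gives $c(x)^2=\beta x+1$, which is impossible. □

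### 5.2 Genus one: the answer is arithmetic

**Corollary 10.** *For $\beta\ge0$, the surface $V_{1,\beta}$ has (MP) if and only if $(0,1)$ has infinite order on $y^2=x^3+\beta x+1$. This happens if and only if every bounded polynomial on $V_{1,\beta}$ is constant. The parameters for which (MP) fails form a countable dense subset of $[0,\infty)$.*

*Proof.* The equivalences follow from Theorem 7(ii) and (4). The real points of the elliptic curve form a circle group. The position of $(0,1)$ on it is a ratio of elliptic integrals, and so is real analytic in $\beta$. By Lemma 9 this position is rational at $\beta=0$ and irrational at $\beta=5$. It is therefore constant on no interval. □

The quotient of $V_{1,5}$ by rotations is $C_{\mathbb R}$, which fails (MP). So (MP) does not pass to quotients by compact groups; compare the questions in [2].

### 5.3 Higher genus: a failure that no algebraic curve detects

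**Corollary 11.** *Let $g\ge2$. Then $V_{g,\beta}$ fails (MP) for every $\beta\ge0$. If $\beta$ is an odd prime not dividing $2g+1$, then moreover:*

*(i) every bounded polynomial on $V_{g,\beta}$ is constant;*

*(ii) the polynomials on $V_{g,\beta}$ bounded by a multiple of $(1+|u|^2)^g$ form an infinite-dimensional space;*

*(iii) every proper algebraic subset of $V_{g,\beta}$ has (MP).*

*Proof.* The failure is Theorem 7(iii) with $r_0=2$. Part (i) follows from Lemma 9. By Riemann–Roch, $N^j(g\infty)$ has a non-zero section for every $j$, which gives (ii).

For (iii), let $Z\subset V_{g,\beta}$ be an irreducible real algebraic curve. Suppose that all its points at infinity are real. Then $Z$ is unbounded, so its smooth completion maps onto $X$. The tautological section of the pullback of $E$ satisfies $q=1$. It is regular at the points at infinity, because $q$ is positive definite there. Its component $\xi$ therefore trivializes the pullback of $N$. Taking norms shows that $N$ has finite order, contrary to Lemma 9.

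Hence every one-dimensional component of a proper algebraic subset has a non-real point at infinity. By [11, Lemma 1.12(3),(5)], each such component admits a polynomial that is bounded on the whole subset and non-constant on that component. The joint level sets of these polynomials are finite, and Theorem 1 applies. □

## 6 Proofs of Theorem 3 and Theorem 7

If $g=0$, then $\Gamma$ is trivial and Theorem 3 is contained in Example 2. In Sections 6.1–6.4 we assume $g\ge1$.

### 6.1 Function theory on the cover

Cut $X/\sigma$ into a disc along $g$ disjoint arcs. Their preimages are $g$ disjoint loops with connected planar complement in $X$, and $\Omega\to X$ is the covering defined by these loops. By Koebe's retrosection theorem [6], we may regard $\Omega$ as a domain in the Riemann sphere on which $\Gamma$ acts by Möbius maps.

Fix a real regular function $t$ on $C$ with a pole at every point of $P$, and put $w=(1+|t|^2)^{1/2}$. A holomorphic function $f$ on $\Omega^\circ$ is *tame* if $|f|\le cw^k$ for some $c$ and $k$. Tame functions are meromorphic on $\Omega$. By compactness of $X$ and $Y$, every $F$ in (2) satisfies a bound $|F(z,y)|\le cw(z)^k$ on $\Omega^\circ\times Y$.

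**Lemma 12.** *(i) For each integer $k\ge0$ there is a constant $c_k$ such that every tame $f$ with $|f|\le w^k$ on $\Omega_{\mathbb R}^\circ$ satisfies $|f|\le c_kw^k$ on $\Omega^\circ$.*

*(ii) Every bounded real holomorphic function on $\Omega^\circ$ is constant.*

*Proof.* (i) Choose small disjoint discs around the points of $P$ on whose closures $|t|\ge1$. The complement in $\Omega$ of their preimages has the form $\Gamma Z$, with $Z\subset\Omega^\circ$ compact. Let $m=\sup_{\Gamma Z}|f|$, which is finite. On each lifted disc, $f/t^k$ is meromorphic and bounded along the real arc, so it is holomorphic. The maximum principle gives $|f|\le mw^k$ on $\Omega^\circ$.

It remains to bound $m$, and we may assume $m\ge1$. Choose a connected open set $U$, relatively compact in $\Omega^\circ$, that contains $Z$ and a compact real arc $I$. Put $c=\sup_Uw^k$. Each $f\circ\gamma$ is bounded by $cm$ on $U$ and by $c$ on $I$. By the two-constants theorem it is bounded by $cm^\nu$ on $Z$, where $\nu<1$ depends only on $U$, $Z$ and $I$. Hence $m\le cm^\nu$, so $m\le c^{1/(1-\nu)}$.

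(ii) For every real $\lambda$, part (i) gives $|e^{i\lambda f}|\le c_0$. So $\operatorname{Im}f=0$, and $f$ is constant. □

In the next two lemmas, $\Gamma'$ is a subgroup of finite index in $\Gamma$.

**Lemma 13.** *There is a real holomorphic function $\theta$ on $\Omega^\circ$ such that, for some $c$ and $k$,*
$$\sum_{\gamma\in\Gamma'}|\theta\circ\gamma|\le cw^k,\qquad\sum_{\gamma\in\Gamma'}\theta\circ\gamma=1 .$$

*Proof.* The holomorphic functions satisfying a bound of the first kind form a module over the complex coordinate ring of the affine curve $C'=\Omega^\circ/\Gamma'$. Their sums $\sum\theta\circ\gamma$ form an ideal of that ring. We show that this ideal has no zero.

Given $z_0\in\Omega^\circ$, choose the Möbius coordinate $z$ so that $z_0=\infty$. Then $dz^2$ has a pole of order four at $z_0$, and no other zero or pole. Let $\tau$ be a regular section of the square of the tangent bundle of $C'$ that vanishes to order exactly four at the image of $z_0$. Put $\theta=\tau\,dz^2$. This function is holomorphic on $\Omega^\circ$, is non-zero at $z_0$, and vanishes on the rest of $\Gamma'z_0$.

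On each compact subset of $\Omega$, the series $\sum|\gamma^*dz^2|$ converges uniformly after finitely many terms are omitted. This is Poincaré's area argument [6]. So the required bound holds on a compact fundamental set, and by invariance everywhere. The sum $\sum\theta\circ\gamma$ does not vanish at $z_0$.

By the Nullstellensatz, some $\theta$ in the module has sum $1$. Replace it by $(\theta+\theta^*)/2$. □

**Lemma 14.** *For every homomorphism $\eta:\Gamma'\to\{\pm1\}$ there is a non-zero real tame function $\varphi$ whose zeros all lie in $\Omega_{\mathbb R}$ and which satisfies $\varphi\circ\gamma=\eta(\gamma)\varphi$ for $\gamma\in\Gamma'$.*

*Proof.* On a smooth projective real curve with real points, every real divisor of sufficiently large degree is linearly equivalent to a sum of real points [14, Section 2]. Apply this to the real line bundle on $\Omega/\Gamma'$ defined by $\eta$, twisted by a large multiple of a point over $P$. □

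### 6.2 The obstruction

A *kernel* is a holomorphic function $\kappa$ on $\Omega^\circ\times\Omega^\circ$ with two properties. It satisfies some bound $|\kappa(z,z')|\le cw(z)^kw(z')^k$. Its restriction to $\Omega^\circ_{\mathbb R}\times\Omega^\circ_{\mathbb R}$ is real, symmetric and positive semidefinite. Its *diagonal* is the function $\kappa(z,z)$ on $\Omega^\circ_{\mathbb R}$.

**Lemma 15.** *(i) A sequence of kernels whose diagonals are at most $cw^{2k}$, with $c$ and $k$ fixed, has a subsequence that converges locally uniformly to a kernel.*

*(ii) If $\varphi$ is as in Lemma 14, then the only kernel with diagonal $\varphi^2$ is $\varphi(z)\varphi(z')$.*

*Proof.* (i) By Cauchy–Schwarz, each kernel in the sequence satisfies $|\kappa(z,z')|\le cw(z)^kw(z')^k$ for real $z,z'$. Apply Lemma 12(i) first in $z$ and then in $z'$. The same bound then holds everywhere, with constant $cc_k^2$. Now use Montel's theorem.

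(ii) Fix $z'\in\Omega^\circ_{\mathbb R}$ with $\varphi(z')\ne0$, and put
$$f(z)=\frac{\kappa(z,z')}{\varphi(z)\varphi(z')}.$$
This function is real and meromorphic on $\Omega$, and its poles can only be real. Cauchy–Schwarz gives $|f|\le1$ on the real locus, so there are no poles.

Choose a $\Gamma'$-invariant family of small disjoint discs around the zeros of $\varphi$ and the points over $P$. Since $\Omega/\Gamma'$ is compact, both $w$ and $1/|\varphi|$ are bounded outside these discs. So $f$ is bounded there, and by the maximum principle it is bounded everywhere. Lemma 12(ii) gives $f\equiv f(z')=1$. The identity theorem in $z'$ finishes the proof. □

**Lemma 16.** *Let $\Gamma',\eta,\varphi$ be as in Lemma 14, and let $\mu$ be a probability measure on $Y$. Assume the following.*

*(A) There are $\gamma_1,\dots,\gamma_n\in\Gamma'$ with $\eta(\gamma_j)=-1$, and a number $\lambda<1$, such that*
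$$\frac1n\sum_j\int b(\gamma_j^{-1}y)\,b(y)\,d\mu\ \ge\ -\lambda\int b^2\,d\mu\qquad\text{for all } b\in\mathbb R[Y].$$

*(B) There are polynomials $F_m$ on $V=V(\rho,Y)$ with $0\le F_m\le cw^{2k}$ on $V$, for fixed $c$ and $k$, such that $\int F_m(z,y)\,d\mu(y)\to\varphi(z)^2$ for all $z\in\Omega^\circ_{\mathbb R}$.*

*Then $V$ does not have (MP).*

*Proof.* Fix $z_0\in\Omega^\circ_{\mathbb R}$ with $\varphi(z_0)\ne0$. Call a kernel *admissible* if
$$\frac1n\sum_j\kappa(\gamma_jz_0,z_0)\ge-\lambda\,\kappa(z_0,z_0).$$
Let $T$ be the convex cone of all $F\in\mathbb R[V]$ such that $\int F(\cdot,y)\,d\mu$ is the diagonal of an admissible kernel.

Every square $G^2$ lies in $T$. Indeed, take $\kappa(z,z')=\int G(z,y)G(z',y)\,d\mu$. Since $G(\gamma_jz_0,y)=G(z_0,\gamma_j^{-1}y)$, this kernel is admissible by (A). Also, by Lemma 15(i), $T$ meets every finite-dimensional subspace in a closed set.

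If all $F_m$ were in $T$, then Lemma 15(i) would give an admissible kernel with diagonal $\varphi^2$. By Lemma 15(ii), this kernel is $\varphi(z)\varphi(z')$. But that kernel is not admissible, since $\varphi(\gamma_jz_0)=-\varphi(z_0)$. So some $F=F_m$ lies outside $T$.

Write $\mathbb R[V]$ as an increasing union of finite-dimensional spaces $W_j$ containing $F$. Choose compact convex neighborhoods $B_j$ of $0$ in $W_j$ with $(F+B_j)\cap T=\emptyset$, obtaining $B_{j+1}$ by adding a small ball to $B_j$. Their union is convex and absorbing. The Hahn–Banach theorem gives a functional $\Lambda$ that is non-negative on $T$ and has $\Lambda(F)<0$. Since $F\ge0$ on $V$, (MP) fails. □

### 6.3 Proof of Theorem 3(a)

Suppose that $y_0\in Y$ has stabilizer $H\neq\{1\}$. Take $\Gamma',\eta,h$ from Lemma 6, and then $\theta,\varphi$ from Lemmas 13 and 14. Let $\mu$ be the point mass at $y_0$. Condition (A) holds with $n=1$, $\gamma_1=h$ and $\lambda=0$.

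The orbit $\Gamma y_0$ is countable. By Stone–Weierstrass there are $b_m\in\mathbb R[Y]$, with $|b_m|\le2$ on $Y$, that converge pointwise on this orbit to the indicator function of $\Gamma'y_0$. Put
$$G_m(z,y)=\varphi(z)\sum_{\gamma\in\Gamma'}\theta(\gamma z)\,b_m(\gamma y),\qquad F_m(z,y)=\sum_{\delta\in\Gamma'\backslash\Gamma}G_m(\delta z,\delta y)^2 .$$

The function $G_m$ is a polynomial in $y$ of degree at most $\deg b_m$, with real tame coefficients. Its square is $\Gamma'$-invariant. Hence $F_m$ is well defined and has the form (2). By Lemma 13, $0\le F_m\le cw^{2k}$ on $V$, with $c$ and $k$ independent of $m$.

By dominated convergence, $G_m(z,y_0)\to\varphi(z)$. If $\delta\notin\Gamma'$, then $\Gamma'\delta y_0$ is disjoint from $\Gamma'y_0$, because $H\subseteq\Gamma'$. In that case $G_m(\delta z,\delta y_0)\to0$. Thus $F_m(z,y_0)\to\varphi(z)^2$, which is (B). By Lemma 16, (MP) fails. □

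### 6.4 Proof of Theorem 3(b)

Now $g=1$. We may take $\Omega=\mathbb C^*$, with $\sigma$ equal to complex conjugation. Let $\gamma$ generate $\Gamma$.

The closure $K$ of $\rho(\Gamma)$ is a compact abelian group. Finitely many $K$-invariant polynomials separate its orbits in $Y$, and they define bounded polynomials on $V$. By Theorem 1 we may assume that $Y$ is a single orbit. We identify this orbit with a compact abelian group, with Haar measure $dy$. Then $\gamma$ acts as multiplication by an element $\omega$ whose powers are dense. By freeness, $\omega$ has infinite order. The complex polynomials on $Y$ are the finite linear combinations of characters.

Let $\Lambda$ be non-negative on squares, and let $F\ge0$ on $V$. We must show that $\Lambda(F)\ge0$. We may add $\varepsilon(1+t^2)^k$ to $F$, with $k$ large, and let $\varepsilon\to0$ at the end. So assume that $F/w^{2k}$ is bounded above and below on $V$ by positive constants.

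*Step 1: factorization on one leaf.* Put $f=F(\cdot,1)$. We find a tame function $a$ with $|a|^2=f$ on $\Omega^\circ_{\mathbb R}$.

The form $dd^c\log w$ extends smoothly across $P$. Solving a Dirichlet problem gives a continuous function $\psi$ on $X$, vanishing on $X_{\mathbb R}$, such that $\log w+\psi$ is harmonic off $X_{\mathbb R}$. On the upper half-plane, add to $k(\log w+\psi)$ the Poisson integral of the bounded function $\frac12\log(f/w^{2k})$. The result is $\log|a|$ for a holomorphic function $a$.

The quotient $|a|/w^k$ is bounded above and below, and $|a|^2\to f$ at $\Omega^\circ_{\mathbb R}$. Apply Schwarz reflection locally to $a/\sqrt f$. This shows that the formula $a=f/a^*$ on the lower half-plane continues $a$ holomorphically to $\Omega^\circ$. The continuation is tame because $f$ is tame.

*Step 2: approximation by sums of squares.* For a character $e$ of $Y$ and $F'\in\mathbb R[V]$, put $F'_e(z)=\int F'(z,y)e(y)\,dy$.

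Take $\theta$ from Lemma 13 with $\Gamma'=\Gamma$, and put $\chi_L=\sum_{j=0}^{L-1}\theta\circ\gamma^{-j}$. Choose $b_m\in\mathbb R[Y]$ with $\int b_m^2\,dy=1$ such that $b_m^2\,dy$ tends weakly to the point mass at $1$. Define
$$G_{L,m}(z,y)=L^{-1/2}\sum_{n\in\mathbb Z}(a\chi_L)(\gamma^nz)\,b_m(\omega^ny).$$
This is an element of $\mathbb R[V]\otimes\mathbb C$. So $S^{L,m}=|G_{L,m}|^2$ is a sum of two squares on $V$. It is bounded by a multiple of $w^{2k'}$, where $k'\ge k$ does not depend on $L$ or $m$.

The integrals $\int b_m(\omega^ny)b_m(\omega^{n'}y)e(y)\,dy$ have modulus at most $1$. As $m\to\infty$, they tend to $e(\omega^{-n})$ if $n=n'$. They tend to $0$ otherwise, because $\omega$ has infinite order. Moreover, $|a(\gamma^nz)|^2=F(z,\omega^{-n})$ for $z\in\Omega^\circ_{\mathbb R}$. Dominated convergence gives
$$\lim_{m\to\infty}S^{L,m}_e(z)=\frac1L\sum_n\chi_L(\gamma^nz)^2\,F(z,\omega^{-n})\,e(\omega^{-n}).$$

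The sequence $n\mapsto\chi_L(\gamma^nz)$ is the convolution of the indicator of $\{0,\dots,L-1\}$ with a fixed summable sequence of sum $1$. So it is uniformly bounded, and its square is at $\ell^1$-distance $o(L)$ from that indicator. By Weyl's equidistribution theorem,
$$\lim_{L\to\infty}\lim_{m\to\infty}S^{L,m}_e(z)=F_e(z)\qquad(z\in\Omega^\circ_{\mathbb R}).\tag{5}$$

*Step 3: smoothing the functional.* For $x\in Y$, put $(\tau_xF')(z,y)=F'(z,xy)$. For $\Phi\in\mathbb R[Y]$ with $\Phi\ge0$, define
$$\Lambda_\Phi(F')=\int\Phi(x)\,\Lambda(\tau_xF')\,dx .$$
This functional is non-negative on squares. It depends linearly on finitely many of the coefficients $F'_e$.

If $|F'|$ is bounded on $V$ by a multiple of $w^{2k'}$, then $F'_e$ is a section of a line bundle on $X$ that depends only on $e$ and $k'$. These sections form a finite-dimensional space. So (5) implies $\Lambda_\Phi(F)\ge0$.

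Finally, the translates of $F$ span a finite-dimensional space, so $x\mapsto\Lambda(\tau_xF)$ is continuous. Taking $\Phi=b_m^2$ and letting $m\to\infty$ gives $\Lambda(F)\ge0$. □

### 6.5 Proof of Theorem 7

*Splitting the bundle.* If $E'\subseteq E$ is a non-zero real subbundle, then $\det(q|_{E'})$ is a non-zero section of $(\det E')^{-2}$. So $\deg E'\le0$. If equality holds, this section has no zeros, and $E'$ splits off orthogonally.

Let $E_0$ be a real subbundle of degree zero and maximal rank, and write $E=E_0\perp E_1$. The Harder–Narasimhan filtration is defined over $\mathbb R$. Hence all complex subbundles of $E$ have degree at most zero, and all non-zero complex subbundles of $E_1$ have negative degree. It follows that every subbundle of degree zero lies in $E_0$, so $E_0$ has rank $r_0$.

A bundle on a complex projective curve is ample exactly when all its non-zero quotient bundles have positive degree [3]. Thus $E_1^*$ is ample, and $E^*$ is ample if and only if $r_0=0$.

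*Reduction to $E_0$.* Let $V_0=V\cap E_0$. Fix a very ample real line bundle $\mathcal L$, and choose $m\ge1$ such that $\operatorname{Sym}^mE_1^*\otimes\mathcal L^{-1}$ is globally generated. A real basis of $H^0(X,\operatorname{Sym}^mE_1^*)$ consists of bounded polynomials on $V$. Their common zero set is $V_0$.

Given a point of $V\setminus V_0$ over $x$, and a point $x'\ne x$ of $X$, some section is non-zero at the given point and vanishes over $x'$. So every other joint level set lies over a single point of $C_{\mathbb R}$ and is compact. By Theorem 1, and since (MP) passes to algebraic subsets, $V$ has (MP) if and only if $V_0$ does. This settles the case $r_0=0$.

*The set $V_0$ is a twisted cylinder.* Assume $r_0>0$. The sum of all stable subbundles of degree zero in $E_0$ is real and has degree zero. A non-zero orthogonal complement would contain a further such subbundle. So $E_0$ is a direct sum of stable bundles of degree zero. By Narasimhan–Seshadri [8], it is a flat unitary bundle.

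Holomorphic maps between flat unitary bundles on $X$ are parallel. Hence $q$ is parallel, and the real structure $\sigma$ preserves the connection. Average a flat Hermitian metric to make it $\sigma$-invariant. Define an antilinear map $J$ by $\langle y,y'\rangle=q(y,Jy')$, where $q$ also denotes the associated bilinear form. Then $J$ is parallel and commutes with $\sigma$.

Over a real point, $J$ is conjugation followed by a positive $q$-self-adjoint operator. Therefore $J(J^2)^{-1/2}$ is a parallel antilinear involution that equals conjugation over every real point. Its fixed vectors form a real local system on which $q$ is positive definite. The map $\sigma$ preserves this system and is the identity on it over $X_{\mathbb R}$. So the system descends to $X/\sigma$. This gives $\rho:\Gamma\to O(r_0)$ with $E_0=E_\rho$ and $V_0=V(\rho,\mathbb S^{r_0-1})$.

*Conclusion.* Parts (i) and (iii) follow from Theorem 3 and Proposition 5. For $g=1$, the bundle $E_0$ is the sum of the flat unitary line bundles given by the eigenvalues of a generator. Every line subbundle of degree zero is isomorphic to one of them. Such a bundle has finite order exactly when its eigenvalue is a root of unity. So (ii) follows in the same way. □

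## 7 A counterexample to the converse in higher genus

The restriction on the genus in Theorem 3(b) cannot be removed.

**Proposition 17.** *Over every curve $C$ as in Section 2 with $g\ge2$, there is a twisted cylinder with fibre $\mathbb S^3$ that fails (MP) although $\Gamma$ acts freely.*

*Proof.* Send free generators $\gamma_1,\dots,\gamma_g$ of $\Gamma$ to matrices in $SU(2)$ that have algebraic entries and freely generate a free group. Left multiplication on $Y=SU(2)=\mathbb S^3$ is then a free orthogonal action. Let $\mu$ be Haar measure.

By the theorem of Bourgain and Gamburd [1], the operator $\frac1{2g}\sum_j(\gamma_j+\gamma_j^{-1})$ has norm $\lambda<1$ on the functions of mean zero in $L^2(\mu)$. This gives condition (A) of Lemma 16, with $\Gamma'=\Gamma$ and $\eta(\gamma_j)=-1$ for all $j$. Condition (B) holds with $F_m=\varphi^2$. □

One case is not settled here: free actions in genus $g\ge2$ for which no such spectral bound is available. In Theorem 7 this can occur only when $r_0$ is even and at least four. I do not know whether any twisted cylinder over a curve of genus at least two has (MP).
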